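\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}_q}
\newcommand{\e}{\bm{e}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\kt}{\tilde{k}}

\begin{document}

\title{Private Polynomial Computation for Noncolluding Reed--Solomon Coded
Databases: A Short Achievability Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Obead, Lin, Rosnes, and Kliewer gave an achievable rate for privately computing
one of $\mu$ polynomials of degree at most $g$ from $n$ noncolluding databases
that store messages under an $[n,k]$ Reed--Solomon code with Lagrange encoding,
where $g(k-1)+1\le n$. Their argument rests on a recursive query generator and
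on the sign assignment and redundancy lemma of Sun and Jafar. We give a short,
self-contained proof of the same theorem, for all of its parameters and with the
same message length, by writing the answers as sums of wedge products. The
download cost is then the dimension of a subspace, and decoding follows from
$\bm{x}\wedge\bm{x}=0$ and two interpolations. The same construction also proves
the rate that their conference paper states for systematic encoding.
\end{abstract}

\section{Introduction}

In private information retrieval (PIR), which goes back to Chor \emph{et al.}
\cite{Chor}, a user fetches a message from several databases, none of which may
learn which message is wanted. For noncolluding databases, the best download
rate is known under replication \cite{SJpir}, and for distributed storage
systems (DSSs) based on maximum distance separable (MDS) codes \cite{BU} or
certain other linear codes \cite{Kumar}.

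In private computation \cite{SJpc,MM} the user wants a function of the messages.
Sun and Jafar \cite{SJpc} showed that linear functions of replicated data can be
retrieved at the PIR capacity, and this was carried over to coded storage in
\cite{OK,PLC}. Private polynomial computation (PPC) from coded storage was
studied in \cite{Karpuk,RK}. For noncolluding Reed--Solomon (RS) coded
databases, Obead, Lin, Rosnes, and Kliewer \cite{PPC} obtained higher rates when
there are few messages; see also the extended version \cite{Long}. Their queries
are generated round by round as in \cite{PLC}. Signs are then assigned as in
\cite{SJpc}, and an extension of \cite[Lem.~1]{SJpc} is invoked to show that
many of the requested sums are redundant.

In this work, we give a direct proof of their main result \cite[Thm.~1]{PPC},
which is Theorem~\ref{thm:main} below. It covers candidates of degree at most
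$g$ whenever $g(k-1)+1\le n$. We regard the values of the $\mu$ candidates as
one vector of $\F^\mu$ and compute in the exterior algebra of this space. When
the $v$-th candidate is wanted, every answer has the form $P+\e_v\wedge P'$,
where $\e_v$ is the $v$-th unit vector. Multiplying by $\e_v$ removes the second
term and leaves $\e_v\wedge P$, which is exactly the interference that $P$
causes at the other databases. One further step proves \cite[Thm.~2]{PPC}, on
systematic encoding, under the same degree condition.

The rates are not new, and several ingredients are inherited. The rounds, their
sizes, and the random permutation and signs of the rows come from
\cite{SJpc,PLC,PPC}. The sets $\cJ_i$ below are the row supports of the rate
matrices of \cite{Kumar,PPC}. Downloading stored symbols in the first round is
from \cite{PPC}, and interpolating function values is Lagrange coded computation
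\cite{LCC,RK}. Indexing symbols by subsets is standard in coded caching, a link
exploited for private computation in \cite{Gholami}, and similar alternating
signs are handled in coordinates in \cite{Wan,Ma,Cai}. Exterior algebra has been
used to construct regenerating codes \cite{DLW} and to build query spaces for
PIR with collusion \cite{STXZ}. Our contribution is the wedge-product form of
the answers and the proof that it yields, which to our knowledge have not
appeared for private computation.

\section{Definitions and Problem Statement}

\subsection{Notation}

We write $[a]=\{1,\dots,a\}$, and we use the conventions $0^0=1$ and
$\binom{a}{b}=0$ for $a<b$. The unit vectors of $\F^\mu$ are
$\e_1,\dots,\e_\mu$.

\subsection{Preliminaries}

The exterior algebra $\cE$ of $\F^\mu$ is the associative $\F$-algebra with unit
generated by the vector space $\F^\mu$, with product $\wedge$, subject to
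\[
  \bm{x}\wedge\bm{x}=0\qquad\text{for all }\bm{x}\in\F^\mu .
\]
In particular, $\bm{x}\wedge\bm{y}=-\bm{y}\wedge\bm{x}$ for vectors
$\bm{x},\bm{y}$. Let $\cE^\tau$ be the span of all products of $\tau$ vectors.
Given a basis $\bm{b}_1,\dots,\bm{b}_\mu$ of $\F^\mu$ and $\cS\subseteq[\mu]$,
let $\bm{b}_{\cS}$ be the product of the $\bm{b}_u$, $u\in\cS$, in increasing
order of $u$, with $\bm{b}_\emptyset=1$. We need one textbook fact, valid in
every characteristic \cite[Ch.~XIX, \S1]{Lang}: \emph{the elements
$\bm{b}_{\cS}$ with $|\cS|=\tau$ form a basis of $\cE^\tau$.}

\subsection{System Model}

The model is that of \cite{PPC}. There are $f$ independent messages, each a
uniformly random $\beta\times k$ matrix over $\F$ and thus of length
$\mathsf{L}=\beta k$. The scheme may choose $\beta$. Let
$\bm{W}_{t,i}\in\F^f$ collect the $(t,i)$ entries of the messages. Fix distinct
$\gamma_1,\dots,\gamma_k\in\F$ and distinct $\alpha_1,\dots,\alpha_n\in\F$. For
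each row $t\in[\beta]$, let $\bm{\ell}_t(z)\in\F[z]^f$ be the polynomial vector
of degree less than $k$ with $\bm{\ell}_t(\gamma_i)=\bm{W}_{t,i}$ for all
$i\in[k]$. Under the $[n,k]$ RS code with \emph{Lagrange encoding}, database $j$
stores
\[
  \bm{C}_{t,j}=\bm{\ell}_t(\alpha_j),\qquad t\in[\beta].
\]
The encoding is \emph{systematic} if $\gamma_i=\alpha_i$ for all $i\in[k]$.

\subsection{PPC for RS-Coded DSSs}

The \emph{candidates} $\phi^{(1)},\dots,\phi^{(\mu)}$ are public polynomials
over $\F$ in $f$ variables, of degree at most $g$, where $g\ge1$. The user holds
an index $v\in[\mu]$, independent of the messages, and sends a query
$Q_j^{(v)}$ to each database $j$. The answer $A_j^{(v)}$ is a function of this
query and of the symbols stored there. Two conditions are imposed.
\begin{itemize}
\item \emph{Privacy:} for each $j$, the joint distribution of $Q_j^{(v)}$,
  $A_j^{(v)}$, and the messages does not depend on $v$.
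\item \emph{Recovery:} from the queries and answers, the user obtains
  $\phi^{(v)}(\bm{W}_{t,i})$ for all $t\in[\beta]$, $i\in[k]$, without error.
\end{itemize}
As in \cite{PPC}, the rate is $\mathsf{R}=\mathsf{L}/\mathsf{D}$, where
$\mathsf{D}$ is the total number of downloaded symbols of $\F$.

There are $\mathsf{M}(f,g)=\binom{g+f}{g}-1$ nonconstant monomials of degree at
most $g$. Throughout, we put
\begin{gather*}
  \kt=g(k-1)+1,\qquad r=\min\{\mu,\mathsf{M}(f,g)\},\\
  \rho(\mu,\tau)=\binom{\mu}{\tau}-\binom{\mu-r}{\tau}.
\end{gather*}
Since $\mu-r=\max\{\mu-\mathsf{M}(f,g),0\}$, this is the function $\rho$ of
\cite{PPC}.

\section{A Wedge-Product PPC Scheme for RS-Coded DSSs With Lagrange Encoding}

\subsection{Lagrange Coded Computation}

We may assume that the candidates have no constant term, because the user can
add it afterwards. Then $\bm{\phi}=(\phi^{(1)},\dots,\phi^{(\mu)})$ is a sum of
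$\mathsf{M}(f,g)$ monomials, each multiplied by a fixed vector of $\F^\mu$.
Hence we can fix a public basis $\bm{b}_1,\dots,\bm{b}_\mu$ of $\F^\mu$ such
that
\begin{equation}\label{eq:span}
  \bm{\phi}(\bm{y})\in\operatorname{span}\{\bm{b}_1,\dots,\bm{b}_r\}
  \qquad\text{for all }\bm{y}\in\F^f .
\end{equation}
The polynomial vector $\bm{\psi}_t(z)=\bm{\phi}(\bm{\ell}_t(z))$ has degree less
than $\kt$. Database $j$ can compute
$\bm{\psi}_t(\alpha_j)=\bm{\phi}(\bm{C}_{t,j})$, and the user wants the $v$-th
coordinates $\psi_t^{(v)}(\gamma_i)=\phi^{(v)}(\bm{W}_{t,i})$.

\subsection{Redundancy Elimination}

A query will be a list of requests of the following kind.

\begin{definition}
For $\tau\in[\mu]$, a \emph{$\tau$-block} $B$ has one entry
$(\sigma_{\cS},t_{\cS})\in\{\pm1\}\times[\beta]$ for each $(\tau-1)$-subset
$\cS$ of $[\mu]$. Its polynomial is
\begin{equation}\label{eq:poly}
  B(z)=\sum_{\cS}\sigma_{\cS}\,\e_{\cS}\wedge\bm{\psi}_{t_{\cS}}(z).
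\end{equation}
\end{definition}

This polynomial has coefficients in $\cE^\tau$ and degree less than $\kt$. Any
such polynomial can be interpolated, coordinate by coordinate, from $\kt$ of its
values.

\begin{lemma}\label{lem:cost}
Given a $\tau$-block $B$, database $j$ can convey $B(\alpha_j)$ to the user with
$f$ symbols if $\tau=1$, and with $\rho(\mu,\tau)$ symbols if $\tau\ge2$.
\end{lemma}

\begin{IEEEproof}
A $1$-block names a single row $t$, and the database sends $\bm{C}_{t,j}$. For
$\tau\ge2$, expand $B(\alpha_j)$ in the basis $\{\bm{b}_{\cT}:|\cT|=\tau\}$. By
\eqref{eq:span} and \eqref{eq:poly}, only sets $\cT$ that meet $[r]$ can occur.
There are $\binom{\mu}{\tau}-\binom{\mu-r}{\tau}$ such sets, and the database
sends their coefficients.
\end{IEEEproof}

\subsection{Query Generation}\label{sec:query}

The user assembles blocks from smaller pieces. A \emph{$\tau$-packet} $P$ and
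its polynomial $P(z)$ are defined like a $\tau$-block and its polynomial, except
that $\cS$ ranges only over the $(\tau-1)$-subsets of $[\mu]\setminus\{v\}$. As
none of these sets contains $v$, the coefficient of $\e_{\cS}\wedge\e_v$ in
$P(z)$ is
\begin{equation}\label{eq:read}
  \sigma_{\cS}\,\psi^{(v)}_{t_{\cS}}(z).
\end{equation}
A $\tau$-packet $P$ and a $(\tau-1)$-packet $P'$ \emph{join} into a $\tau$-block
$B$ with
\begin{equation}\label{eq:join}
  B(z)=P(z)+\e_v\wedge P'(z).
\end{equation}
Indeed, $P$ supplies the entries at the sets that avoid $v$. The entry of $P'$
at $\cS$ is placed at $\cS\cup\{v\}$, and its sign is multiplied by the sign in
$\e_v\wedge\e_{\cS}=\pm\e_{\cS\cup\{v\}}$. A $1$-packet is already a $1$-block,
and in that case we read \eqref{eq:join} with $P'(z)=0$.

Let $\cJ_1,\dots,\cJ_\nu\subseteq[n]$ be sets such that each $j\in[n]$ lies in
exactly $\kappa\ge1$ of them. Put $\beta=\nu^\mu$ and
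$c_\tau=\kappa^{\mu-\tau}(\nu-\kappa)^{\tau-1}$.

\emph{Forming the packets:} For every $i\in[\nu]$ and $\tau\in[\mu]$, the user
lays out $c_\tau$ blank $\tau$-packets, said to be of \emph{class} $i$, and
numbers all packets in a fixed order. The total number of entries is
\[
  \nu\sum_{\tau=1}^{\mu}\binom{\mu-1}{\tau-1}c_\tau=\nu^\mu=\beta .
\]
The user privately fills them with a uniformly random permutation of the rows
$[\beta]$ and with independent uniform signs.

\emph{Forming the queries:} A packet of class $i$ is \emph{local} to database
$j$ if $j\in\cJ_i$, and \emph{foreign} to it otherwise. For $\tau\ge2$, a
database has as many local $\tau$-packets as foreign $(\tau-1)$-packets, because
\[
  \kappa c_\tau=(\nu-\kappa)c_{\tau-1}.
\]
The user pairs them off in order and joins each pair. The query $Q_j^{(v)}$
lists the local $1$-packets and then these blocks, by increasing $\tau$. For
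each listed block $B$, the database returns $B(\alpha_j)$ as in
Lemma~\ref{lem:cost}.

\begin{lemma}\label{lem:private}
These queries and answers satisfy the privacy condition, and
\begin{equation}\label{eq:rate}
  \frac{\mathsf{L}}{\mathsf{D}}=
  \frac{k\nu^\mu}{n\bigl[f\kappa^\mu+\sum_{\tau=2}^{\mu}\rho(\mu,\tau)
  \kappa^{\mu-\tau+1}(\nu-\kappa)^{\tau-1}\bigr]} .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Whatever $v$ is, a query consists of $\kappa c_\tau$ $\tau$-blocks for each
$\tau\in[\mu]$, so Lemma~\ref{lem:cost} gives \eqref{eq:rate}. A query uses each
packet at most once, in a position that does not depend on the random filling.
Its row indices are therefore a uniformly random sequence of distinct elements
of $[\beta]$, and its signs are uniform and independent of each other and of the
rows. Thus the query is independent of the messages and has the same
distribution for every $v$. The answer is a fixed function of the query and the
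messages, and privacy follows.
\end{IEEEproof}

\subsection{Achievable PPC Rate}

\begin{theorem}[{\cite[Thm.~1]{PPC}}]\label{thm:main}
Let $f$ messages be stored on $n$ noncolluding databases under an $[n,k]$ RS
code with Lagrange encoding, and suppose that $\kt=g(k-1)+1\le n$. For any $\mu$
candidates of degree at most $g$, there is a PPC scheme with
$\mathsf{L}=kn^\mu$ and rate
\[
  \mathsf{R}_{\mathrm{PPC}}=
  \frac{kn^{\mu-1}}{f\kt^{\mu}+\sum_{\tau=2}^{\mu}\rho(\mu,\tau)\,
  \kt^{\mu-\tau+1}(n-\kt)^{\tau-1}} .
\]
\end{theorem}

\begin{IEEEproof}
Take $\cJ_i=\{i,\dots,i+\kt-1\}$, reduced modulo $n$, for $i\in[n]$. Then
$(\kappa,\nu)=(\kt,n)$, and Lemma~\ref{lem:private} gives privacy and the rate.

For recovery, let $P$ be any packet. From each of the $\kt$ databases $j$ to
which $P$ is local, the user obtains
\begin{equation}\label{eq:answer}
  P(\alpha_j)+\e_v\wedge P'(\alpha_j),
\end{equation}
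where $P'$ is zero or a packet, and may depend on $j$. Since
$\e_v\wedge\e_v=0$, multiplying \eqref{eq:answer} on the left by $\e_v$ gives
$\e_v\wedge P(\alpha_j)$. By interpolation, the user learns $\e_v\wedge P(z)$
\emph{for every packet $P$}.

The second term of \eqref{eq:answer} is now known. Subtracting it leaves $\kt$
values of $P(z)$, and a second interpolation gives $P(z)$. Every row $t$ belongs
to a packet, so \eqref{eq:read} yields every $\psi_t^{(v)}(z)$. The user
evaluates these at $\gamma_1,\dots,\gamma_k$.
\end{IEEEproof}

The statement in \cite{PPC} also restricts the range of $\mu$ and assumes that
the $f$ messages are among the candidates. Neither assumption is needed above.

\subsection{Special Case: Monomial Candidates}

\begin{example}
Take the setting of \cite[Ex.~1]{PPC}: a $[4,2]$ code, $f=g=2$, and $v=1$, the
three candidates being the two messages and their product. Here
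$(\kappa,\nu)=(3,4)$ and $(c_1,c_2,c_3)=(9,3,1)$. Write
$\bm{\psi}_t=(x_t,y_t,w_t)$, and suppose that all random signs are $+1$. Let
$P'$ be a $1$-packet holding row $1$, and let $P$ be a $2$-packet holding rows
$2$ and $3$ at the sets $\{2\}$ and $\{3\}$. Their join has polynomial
\begin{multline*}
  \e_1\wedge\bm{\psi}_1+\e_2\wedge\bm{\psi}_2+\e_3\wedge\bm{\psi}_3
  =(y_1-x_2)\,\e_{\{1,2\}}\\
  +(w_1-x_3)\,\e_{\{1,3\}}+(w_2-y_3)\,\e_{\{2,3\}} .
\end{multline*}
Suppose that database $j$ receives this block. The other three databases reveal
$\e_1\wedge P'$, that is, $y_1$ and $w_1$, so the user obtains $x_2(\alpha_j)$
and $x_3(\alpha_j)$. Multiplication by $\e_1$ isolates $w_2-y_3$, the
interference that $P$ causes in a $3$-block elsewhere. For $\tau=1,2,3$, each
database answers $27$, $9$, and $3$ blocks, at a cost of $2$, $3$, and $1$
symbols per block. The rate is $128/(4\cdot84)=8/21$, as in \cite{PPC}.
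\end{example}

\section{The Scheme for RS-Coded DSSs With Systematic Lagrange Encoding}

With systematic encoding, \eqref{eq:read} shows that the user needs only the
values $P(\alpha_j)$, $j\in[k]$, of each packet. This permits another choice of
the sets $\cJ_i$.

\begin{theorem}[{\cite[Thm.~2]{PPC}}]\label{thm:sys}
In the setting of Theorem~\ref{thm:main}, suppose that the encoding is
systematic, and let $\nu=k+\min\{k,n-\kt\}$. There is a PPC scheme with
$\mathsf{L}=k\nu^\mu$ and rate
\[
  \mathsf{R}^{\mathsf{S}}_{\mathrm{PPC}}=
  \frac{\nu^\mu}{n\bigl[fk^{\mu-1}+\sum_{\tau=2}^{\mu}\rho(\mu,\tau)\,
  k^{\mu-\tau}(\nu-k)^{\tau-1}\bigr]} .
\]
\end{theorem}

\begin{IEEEproof}
Put $s=\nu-k$. For $i\in[k]$, obtain $\cJ_i$ from $[n]$ by deleting the $s$
indices $i,\dots,i+s-1$, reduced modulo $k$ into $[k]$. Then
$|\cJ_i|=n-s\ge\kt$. For $k<i\le\nu$, let $\cJ_i=[k]$. Every database lies in
exactly $\kappa=k$ of these sets, so Lemma~\ref{lem:private} gives privacy and
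the rate.

As before, the user learns $\e_v\wedge P(\alpha_j)$ wherever $P$ is local. This
determines $\e_v\wedge P(\alpha_j)$ for all packets $P$ and all $j\in[k]$: by
interpolation for the classes $i\le k$, and directly for the others.
Subtraction in \eqref{eq:answer} then gives $P(\alpha_j)$ for all
$j\in\cJ_i\cap[k]$, where $i$ is the class of $P$. This suffices if $i>k$ or
$s=0$.

Otherwise $i\le k<n$. The databases $j>k$ have the same local packets, so they
all receive $P$ in the same block $B$, with $B(z)=P(z)+\e_v\wedge P'(z)$. The
user knows $B(\alpha_j)$ for every $j\in\cJ_i$: it was downloaded if $j>k$, and
both of its terms are known if $j\le k$. Interpolation gives $B(z)$, and hence
$P(\alpha_j)=B(\alpha_j)-\e_v\wedge P'(\alpha_j)$ for all $j\in[k]$.
\end{IEEEproof}

\section{Comparison With Earlier Proofs}

Three parts of the argument in \cite{SJpc,PLC,PPC} have been replaced.
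\begin{enumerate}
\item The five routines of \cite[Algs.~1--5]{PLC} build each round from the
  preceding one and then restore symmetry among the candidates. Here all packets
  are laid out at once and paired using
  $\kappa c_\tau=(\nu-\kappa)c_{\tau-1}$. Neither the queries nor the decoding
  involve a recursion.
\item The sign assignment of \cite{SJpc} is a separate procedure, which must be
  checked against decodability, privacy, and redundancy. Here the signs are
  those of the wedge product, and the databases apply the single rule
  \eqref{eq:poly}, in which $v$ does not appear.
\item The redundancy lemma \cite[Lem.~1]{SJpc} is proved by exhibiting and
  verifying explicit linear relations among the requested sums, given side
  information from other databases. Lemma~\ref{lem:cost} needs no relations and
  no side information. It counts the $\tau$-subsets of $[\mu]$ that meet $[r]$.
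\end{enumerate}
Our results concern achievability only. We do not treat converse bounds or the
improved systematic scheme of \cite{Long}.

\begin{thebibliography}{20}

\bibitem{Chor}
B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan, ``Private information
retrieval,'' in \emph{Proc. 36th IEEE Symp. Found. Comp. Sci.}, 1995,
pp.~41--50.

\bibitem{SJpir}
H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,''
\emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, pp.~4075--4088, 2017.

\bibitem{BU}
K.~Banawan and S.~Ulukus, ``The capacity of private information retrieval from
coded databases,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~3,
pp.~1945--1956, 2018.

\bibitem{Kumar}
S.~Kumar, H.-Y. Lin, E.~Rosnes, and A.~Graell~i Amat, ``Achieving maximum
distance separable private information retrieval capacity with linear codes,''
\emph{IEEE Trans. Inf. Theory}, vol.~65, no.~7, 2019.

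\bibitem{SJpc}
H.~Sun and S.~A. Jafar, ``The capacity of private computation,'' \emph{IEEE
Trans. Inf. Theory}, vol.~65, no.~6, 2019, arXiv:1710.11098.

\bibitem{MM}
M.~Mirmohseni and M.~A. Maddah-Ali, ``Private function retrieval,'' in
\emph{Proc. Iran Workshop Commun. Inf. Theory}, 2018.

\bibitem{OK}
S.~A. Obead and J.~Kliewer, ``Achievable rate of private function retrieval from
MDS coded databases,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2018,
pp.~2117--2121.

\bibitem{PLC}
S.~A. Obead, H.-Y. Lin, E.~Rosnes, and J.~Kliewer, ``Capacity of private linear
computation for coded databases,'' in \emph{Proc. 56th Allerton Conf. Commun.,
Control, Comput.}, 2018, arXiv:1810.04230.

\bibitem{Karpuk}
D.~Karpuk, ``Private computation of systematically encoded data with colluding
servers,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2018, pp.~2112--2116.

\bibitem{RK}
N.~Raviv and D.~A. Karpuk, ``Private polynomial computation from Lagrange
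encoding,'' 2018, arXiv:1812.04142.

\bibitem{PPC}
S.~A. Obead, H.-Y. Lin, E.~Rosnes, and J.~Kliewer, ``Private polynomial
computation for noncolluding coded databases,'' in \emph{Proc. IEEE Int. Symp.
Inf. Theory}, 2019.

\bibitem{Long}
S.~A. Obead, H.-Y. Lin, E.~Rosnes, and J.~Kliewer, ``Private function
computation for noncolluding coded databases,'' 2020, arXiv:2003.10007.

\bibitem{LCC}
Q.~Yu, S.~Li, N.~Raviv, S.~M.~M. Kalan, M.~Soltanolkotabi, and A.~S. Avestimehr,
``Lagrange coded computing: Optimal design for resiliency, security, and
privacy,'' in \emph{Proc. 22nd Int. Conf. Artif. Intell. Statist.}, 2019,
pp.~1215--1225.

\bibitem{Gholami}
A.~Gholami, K.~Wan, T.~Jahani-Nezhad, H.~Sun, M.~Ji, and G.~Caire, ``Fundamental
limits of multi-message private computation,'' 2023, arXiv:2305.05332.

\bibitem{Wan}
K.~Wan, H.~Sun, M.~Ji, D.~Tuninetti, and G.~Caire, ``On the optimal load-memory
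tradeoff of cache-aided scalar linear function retrieval,'' 2020,
arXiv:2001.03577.

\bibitem{Ma}
Y.~Ma and D.~Tuninetti, ``A general coded caching scheme for scalar linear
function retrieval,'' 2021, arXiv:2102.02122.

\bibitem{Cai}
X.~Cai, L.~Guo, R.~W. Yeung, and R.~Zhang, ``Cache-aided linear computation for
distributed sources,'' 2026, arXiv:2610.20323.

\bibitem{DLW}
I.~Duursma, X.~Li, and H.-P. Wang, ``Multilinear algebra for distributed
storage,'' 2020, arXiv:2006.08911.

\bibitem{STXZ}
R.~Sun, R.~Tao, J.~Xu, and Y.~Zhang, ``A disguise-and-squeeze PIR scheme for the
MDS-TPIR setting and beyond,'' 2026, arXiv:2603.10769.

\bibitem{Lang}
S.~Lang, \emph{Algebra}, rev. 3rd~ed. New York, NY, USA: Springer, 2002.

\end{thebibliography}
\end{document}
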